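\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Prob}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\sE}{\mathsf E}
\newcommand{\sF}{\mathsf F}
\newcommand{\sC}{\mathsf C}
\newcommand{\bk}{{\bar\kappa}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

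\title{A Short Proof of Fourth-Moment Strong Universality\\
for Finite-Type Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the strong-universality theorem of
Xiang and Zhang. The theorem concerns random matrices built from independent
vectors indexed by unordered pairs, with finitely many endpoint types and
finite fourth moments, together with a strongly convergent deterministic
tuple. We let the truncated matrices act by multiplication on functions of
low Hoeffding degree. There each matrix is, up to a small error, the sum of a
creation operator and an annihilation operator. One commutator computation
shows that these operators asymptotically satisfy the same Toeplitz relations
as the creation operators of the free limit, and the relations bound the norm
of every polynomial. The proof needs no linearization, Gaussian comparison,
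concentration inequality, or earlier random-matrix theorem. It gives
almost-sure convergence for nested arrays and convergence in probability for
nonnested arrays, at every fixed matrix level and under the original
hypotheses.
\end{abstract}

\medskip
\noindent\textit{2020 Mathematics Subject Classification.} 60B20, 46L54.

\noindent\textit{Keywords.}
Strong convergence; fourth moment; Hoeffding decomposition; creation
operators; Toeplitz--Pimsner algebra.

\section{Introduction}

A tuple of random matrices converges strongly if the normalized trace and the
operator norm of each fixed $*$-polynomial converge to those of a limiting
tuple. The main difficulty is the upper bound on the norm, because a single
outlying singular value is invisible to moments of fixed order. Haagerup and
Thorbj{\o}rnsen \cite{HT05} proved this bound for GUE matrices. Male
\cite{Mal12} adjoined deterministic matrices, Anderson \cite{And13} treated
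Wigner matrices with four moments, and Belinschi and Capitaine \cite{BC17}
treated Wigner and deterministic matrices together.

Xiang and Zhang \cite{XZ26} proved strong convergence for a model in which all
entries at positions $(i,j)$ and $(j,i)$, across finitely many matrices, form
one random vector, called an atom. Different atoms are independent. The
coordinates of an atom may be dependent, and its law may vary with the types
of $i$ and $j$. Four moments are required off the diagonal and two on it, and
deterministic companion matrices are allowed.

\subsection*{Main contribution}

We prove both main theorems of \cite{XZ26}, with the same explicit limit, by a
direct argument. Its one substantial estimate, Lemma~\ref{lem:estimates}, uses
only the Cauchy--Schwarz inequality and the fact that operators on different
tensor factors commute. The other ingredients are the Borel--Cantelli lemma
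and textbook facts about $C^*$-algebras. The two classical lemmas on creation
operators that we need are proved in full.

\subsection*{Relation to previous work}

The argument in \cite{XZ26} is the only earlier proof of the theorem that we
know. It linearizes the test polynomial and compares the resulting pencil with
a Gaussian one, using the spectral, moment, and concentration estimates of
Brailovskaya and van Handel \cite{BvH24}. It identifies the Gaussian limit by
the GOE strong-convergence theorem of Fan, Sun, and Wang \cite{FSW21}, and
removes a truncation by the Bai--Yin theorems \cite{BY86,BY88}. Newer
approaches to universality \cite{Tro26} and to the Gaussian ensembles
\cite{CGV24} address individual stages of such an argument. The proof below
dispenses with all of these inputs. From \cite{XZ26} we keep the centered
radial truncation of a whole atom and the standard passage to matrix
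coefficients.

Two recent papers are closest in method. Bandeira, Kunisky,
Nizi\'c-Nikolac, Pesenti, and Wang \cite{BKNPW26} view a Gaussian matrix as an
operator $L+L^*$ on polynomials of low degree and bound its norm by commuting
creation past annihilation operators. Our use of low-degree subspaces, and the
treatment of the reordered term in Lemma~\ref{lem:estimates}, are counterparts
of their argument. Their main results are norm inequalities for Gaussian and
operator series, and they announce further work on universality.
Shlyakhtenko \cite[Section~4.3]{Shl26} proves strong convergence for matrices
of $q$-creation operators with $-1<q<1$ by verifying the Cuntz--Toeplitz
relations in an ultraproduct. We use the same principle for classical,
non-Gaussian entries, where the relations hold only in low degree.
Universal properties of Toeplitz algebras are also applied to strong
convergence in \cite{GKMP26,GK26,CC26}. Our contribution is to combine the two
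ideas for general pair atoms and deterministic coefficients, and to obtain
the almost-sure trace limit from the same construction.

The remaining tools are classical. Lemma~\ref{lem:toeplitz} is a form of
Pimsner's universal property \cite{Pim97}, proved here by a Wold-type
argument; compare \cite{FR99,MS99}. The Fock model of
Lemma~\ref{lem:fock} is due to Voiculescu and Shlyakhtenko
\cite{VDN92,Shl99}. Degree refers to the Hoeffding, or Efron--Stein,
decomposition \cite{ES81}. Splitting a multiplication operator into creation,
annihilation, and preservation parts is standard in quantum probability
\cite{Mey93}. Treating large entries as a sparse matrix is familiar from
heavy-tailed ensembles \cite{ABP09}.

\subsection*{Proof strategy}

The free limit has the form $x_\kappa=\Lambda_\kappa+\Lambda_\bk^*$, where
\[
 \Lambda_\kappa^*\,y\,\Lambda_\lambda=\eta_{\kappa\lambda}(y)
\]
for $y$ in the algebra of the deterministic limit, and $\eta$ records the
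covariances of the atoms. Among all operators satisfying these relations, the
$\Lambda_\kappa$ give every polynomial its largest norm. We truncate the atoms
at $n^{3/8}$ and show that, on functions of degree $O(\log^2n)$, the random
matrices have the same form and satisfy the same relations up to $o(1)$.
Hence a polynomial in them, acting on such functions, has asymptotically at
most the free norm. Applying it $\log^2n$ times to the identity matrix bounds
a moment high enough to control the operator norm. Traces are handled in the
same way. Finally, the truncation discards at most four off-diagonal entries
in each row and column, and each of them is $o(\sqrt n)$.

Section~\ref{sec:model} states the theorem. Section~\ref{sec:tools} contains
the deterministic tools, and Section~\ref{sec:limit} derives the relations for
the free limit. Section~\ref{sec:truncated} treats the truncated matrices,
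Section~\ref{sec:removal} finishes the proof, and Section~\ref{sec:scope}
comments on its scope.

\section{The model and the main theorem}
\label{sec:model}

We recall the setting of \cite{XZ26}. The integers $d,r,m$ are fixed,
$\tr_n$ is the normalized trace on $M_n=M_n(\C)$, and $\abs{\cdot}$ is the
Euclidean norm. Inner products are linear in the second argument.

\subsection{Types and pair atoms}

Fix $\theta:\N\to[r]$, and let $P_{a,n}\in M_n$ project onto the coordinates
$i$ of type $\theta(i)=a$. For $a,b\in[r]$, let $\mu^{ab}$ be a centered law
on $\C^d\oplus\C^d$, such that exchanging the two summands carries $\mu^{ab}$
to $\mu^{ba}$. Let $\nu^a$ be a centered law on $\C^d$. Assume that
\begin{equation}
 \sigma^4:=\max_{a,b}\int\abs v^4\,d\mu^{ab}(v)<\infty,
 \qquad
 \max_a\int\abs v^2\,d\nu^a(v)<\infty.
 \label{eq:moments}
\end{equation}
For each $n$, the tuple $X_n$ consists of the matrices
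$X_{\kappa,n}=n^{-1/2}(\xi^\kappa_{ij})_{i,j\le n}$, $\kappa\le d$, where the
vectors
\[
 V_{ij}=\bigl((\xi^\kappa_{ij})_{\kappa\le d},
              (\xi^\kappa_{ji})_{\kappa\le d}\bigr)
 \sim\mu^{\theta(i)\theta(j)}\quad(i<j\le n),
 \qquad
 W_i=(\xi^\kappa_{ii})_{\kappa\le d}\sim\nu^{\theta(i)}\quad(i\le n)
\]
are independent. These vectors may depend on $n$, and different sizes may be
coupled arbitrarily. The model is \emph{nested} if they do not depend on $n$.

\subsection{Deterministic companions}

Let $D_n=(P_{1,n},\dots,P_{r,n},A_{1,n},\dots,A_{m,n})$ be a deterministic
tuple in $M_n$. Let $z=(p_1,\dots,p_r,z_1,\dots,z_m)$ be a tuple in a unital
$C^*$-algebra $B$ with a faithful tracial state $\tau$. We assume that
\begin{equation}
 \tr_nR(D_n)\to\tau(R(z)),\qquad \norm{R(D_n)}\to\norm{R(z)}
 \label{eq:companions}
\end{equation}
for every $*$-polynomial $R$. We may take $B$ to be generated by $z$. The
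further assumption $\tau(p_a)>0$ of \cite{XZ26} will not be used.

\subsection{The free limit}

Below, the symbols $g$ denote independent standard real Gaussians. The
symbols $c$ and $s$ denote standard circular and semicircular elements,
mutually free and free from $B$. They lie in a reduced free product, whose
faithful trace is again written $\tau$.

For each $a\le b$, take a centered Gaussian vector
$(Z_+,Z_-)\in\C^d\oplus\C^d$ with the same covariance on $\R^{4d}$ as
$\mu^{ab}$. If $a<b$, write
$Z_{+,\kappa}=\sum_l\alpha^{ab}_{\kappa l}g_l$ and
$Z_{-,\kappa}=\sum_l\beta^{ab}_{\kappa l}g_l$ with finitely many complex
coefficients, and put
\begin{equation}
 x^{ab}_\kappa=\sum_l\bigl(\alpha^{ab}_{\kappa l}\,p_ac^{ab}_lp_b
   +\beta^{ab}_{\kappa l}\,p_b(c^{ab}_l)^*p_a\bigr).
 \label{eq:cross}
\end{equation}
If $a=b$, exchangeability makes $Z_++Z_-$ and $Z_+-Z_-$ independent. We can
therefore write
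$Z_{\pm,\kappa}=2^{-1/2}\bigl(\sum_l\alpha^a_{\kappa l}g_{+,l}
\pm\sum_l\beta^a_{\kappa l}g_{-,l}\bigr)$, and we put
\begin{equation}
 x^{aa}_\kappa=\frac1{\sqrt2}\,p_a\Bigl(\sum_l\alpha^a_{\kappa l}s^a_{+,l}
   -\mathrm i\sum_l\beta^a_{\kappa l}s^a_{-,l}\Bigr)p_a.
 \label{eq:same}
\end{equation}
The limit is $x=(x_\kappa)_{\kappa\le d}$, where
$x_\kappa=\sum_{a\le b}x^{ab}_\kappa$.

\subsection{The strong-universality theorem}

For $q\ge1$ and a $*$-polynomial $Q$ with coefficients in $M_q$, consider the
limits
\begin{equation}
 (\tr_q\otimes\tr_n)Q(D_n,X_n)\to(\tr_q\otimes\tau)Q(z,x),
 \qquad
 \norm{Q(D_n,X_n)}\to\norm{Q(z,x)}.
 \label{eq:main}
\end{equation}

\begin{theorem}[Xiang--Zhang \cite{XZ26}]
\label{thm:main}
Under the assumptions above, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item In the nested model, there is one event of probability one on which
\eqref{eq:main} holds for all $q$ and $Q$.
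\item For any coupling of the sizes, \eqref{eq:main} holds in probability for
each $q$ and $Q$.
\end{enumerate}
\end{theorem}

It is convenient to treat adjoints as additional colors. For $\kappa\le d$,
put $\bk=\kappa+d$ and $\xi^{\bk}_{ij}=\overline{\xi^\kappa_{ji}}$, so that
$X_{\bk,n}=X_{\kappa,n}^*$. Extend $\kappa\mapsto\bk$ to an involution of
$[2d]$. For $\kappa,\lambda\in[2d]$ and $y\in B$, define
\begin{equation}
 \gamma^{ab}_{\kappa\lambda}
 =\E\bigl[\,\overline{\xi^\kappa_{ij}}\,\xi^\lambda_{ij}\bigr],
 \qquad
 \eta_{\kappa\lambda}(y)
 =\sum_{a,b}\gamma^{ab}_{\kappa\lambda}\,\tau(p_ay)\,p_b,
 \label{eq:eta}
\end{equation}
where $i\ne j$ have types $a,b$. By the reversal assumption, the expectation
is taken under $\mu^{ab}$ whether $i<j$ or $i>j$.

\section{Deterministic tools: Toeplitz systems and amplification}
\label{sec:tools}

\subsection{Toeplitz systems}

A \emph{Toeplitz system} $(\pi,t)$ consists of a unital $*$-representation
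$\pi$ of $B$ on a Hilbert space $H$ and bounded operators $t_1,\dots,t_{2d}$
on $H$ such that
\begin{equation}
 t_\kappa^*\,\pi(y)\,t_\lambda=\pi(\eta_{\kappa\lambda}(y))
 \qquad(y\in B,\ \kappa,\lambda\in[2d]).
 \label{eq:toeplitz}
\end{equation}
We call $v\in H$ a \emph{vacuum vector} if $t_\kappa^*\pi(y)v=0$ for all
$\kappa$ and $y$. Let $\cW$ be the $*$-algebra freely generated by $B$ and
symbols $T_1,\dots,T_{2d}$. For $w\in\cW$, write $w(t)$ for its value under
$y\mapsto\pi(y)$, $T_\kappa\mapsto t_\kappa$.

\begin{lemma}[Universal property]
\label{lem:toeplitz}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item For each $w\in\cW$ there is $\cE(w)\in B$ such that
$\ip u{w(t)v}=\ip u{\pi(\cE(w))v}$ for all vacuum vectors $u,v$ of every
Toeplitz system.
\item Suppose a Toeplitz system $(\pi_0,\Lambda)$ has a closed $B$-invariant
subspace $K$ of vacuum vectors on which $B$ acts faithfully. Then
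$\norm{w(t)}\le\norm{w(\Lambda)}$ for every $w\in\cW$ and every Toeplitz
system $(\pi,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In each monomial of $w$, replace $T_\kappa^*yT_\lambda$ by
$\eta_{\kappa\lambda}(y)$ for as long as possible. A resulting monomial that
still contains a symbol begins with some $yT_\kappa$ or ends with some
$T_\kappa^*y$, so it contributes zero between vacuum vectors. Let $\cE(w)$ be
the sum of the other monomials.

(ii) Suppose first that the vectors $v=\sum_{j\le N}w_j(t)v_j$, with
$w_j\in\cW$ and $v_j$ vacuum vectors, are dense in $H$. Put
$\rho=\norm{w(\Lambda)}$. For such a vector, (i) gives
\[
 \rho^2\norm v^2-\norm{w(t)v}^2=\sum_{i,j}\ip{v_i}{\pi(G_{ij})v_j},
 \qquad G_{ij}=\cE\bigl(w_i^*(\rho^2-w^*w)w_j\bigr).
\]
The same identity holds for $(\pi_0,\Lambda)$ with arbitrary $v_j\in K$, and
there the left side is nonnegative. Since $B$ acts faithfully on $K$, the
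matrix $G$ is positive in $M_N(B)$. The right side is therefore nonnegative
for $(\pi,t)$ as well, and $\norm{w(t)}\le\rho$.

In general, let $S$ be the unilateral shift on $\ell^2$, with basis
$e_0,e_1,\dots$. Since $S^*S=1$, the pair $(\pi\otimes1,t\otimes S)$ is a
Toeplitz system. It has the density property just used. Indeed, let $M$ be the
closed $\cW$-invariant subspace generated by its vacuum vectors, and let $H'$
be the closed span of the spaces $\pi(y)t_\kappa H$. The spaces $H\otimes e_0$
and $(H')^\perp\otimes e_{k+1}$ consist of vacuum vectors. Moreover,
$H\otimes e_k\subset M$ implies $H'\otimes e_{k+1}\subset M$. By induction,
$M=H\otimes\ell^2$.

Finally, the unit vectors $f_N=N^{-1/2}(e_1+\dots+e_N)$ satisfy
$Sf_N-f_N\to0$ and $S^*f_N-f_N\to0$. Hence, for $v\in H$,
\[
 \norm{w(t)v}=\lim_N\norm{w(t\otimes S)(v\otimes f_N)}\le\rho\norm v.
 \qedhere
\]
\end{proof}

\subsection{Lower bounds and matrix coefficients}

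\begin{lemma}[Reduction to scalar upper bounds]
\label{lem:amplification}
Let $Y_n$ be deterministic $d$-tuples in $M_n$ such that
\begin{equation}
 \tr_nQ(D_n,Y_n)\to\tau(Q(z,x)),
 \qquad
 \limsup_n\norm{Q(D_n,Y_n)}\le\norm{Q(z,x)}
 \label{eq:scalar}
\end{equation}
for all scalar $*$-polynomials $Q$ with coefficients in
$\mathbb Q+\mathrm i\mathbb Q$. If a realization of $X_n$ satisfies
$\max_\kappa\norm{X_{\kappa,n}-Y_{\kappa,n}}\to0$ along a subsequence, then
\eqref{eq:main} holds along that subsequence for all $q$ and $Q$.
\end{lemma}

\begin{proof}
Work along the subsequence. The tuples are bounded in norm, so
\eqref{eq:scalar} extends to complex coefficients and holds with $X_n$ in
place of $Y_n$. The trace limit in \eqref{eq:main} follows entrywise. The map
$Q(z,x)\mapsto[Q(D_n,X_n)]$ extends to a $*$-homomorphism from $C^*(z,x)$ to
$\prod M_n/\bigoplus M_n$. Its matrix amplifications are $*$-homomorphisms,
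hence contractive, and this is the upper bound in \eqref{eq:main}. The trace
limit also gives
\[
 \liminf_n\norm{Q(D_n,X_n)}
 \ge\bigl[(\tr_q\otimes\tau)\bigl((Q^*Q)^k(z,x)\bigr)\bigr]^{1/2k}.
\]
By faithfulness, the right side tends to $\norm{Q(z,x)}$ as $k\to\infty$.
\end{proof}

\section{The free limit as a Toeplitz system}
\label{sec:limit}

Write each circular element in \eqref{eq:cross} as
$(s'+\mathrm is'')/\sqrt2$. Then $x$ is built from $B$ and one standard free
semicircular family $s_1,\dots,s_J$ that is free from $B$. Let
$K=L^2(B,\tau)$, let $\Omega\in K$ be the vector corresponding to $1$, and set
\[
 \mathcal F=\bigoplus_{k\ge0}(K\otimes\C^J)^{\otimes k}\otimes K,
 \qquad
 \ell_jv=\Omega\otimes e_j\otimes v.
\]
Let $B$ act on the leftmost factor, and identify $K$ with the summand $k=0$.
Then
\begin{equation}
 \ell_i^*\,y\,\ell_j=\delta_{ij}\tau(y)1,\qquad \ell_j^*K=0.
 \label{eq:fock}
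\end{equation}

\begin{lemma}[Fock model]
\label{lem:fock}
The algebra $C^*(B,s_1,\dots,s_J)$ is faithfully represented on $\mathcal F$
by $s_j=\ell_j+\ell_j^*$, and $\tau=\ip\Omega{\cdot\,\Omega}$.
\end{lemma}

\begin{proof}
Put $\hat s_j=\ell_j+\ell_j^*$. Define the Chebyshev polynomials by $U_0=1$,
$U_1(s)=s$, and $U_{k+1}=sU_k-U_{k-1}$. By induction,
$U_k(\hat s_j)v=\ell_j^kv$ whenever $\ell_j^*v=0$. Taking $v=\Omega$ shows
that $\hat s_j$ is standard semicircular in the state of $\Omega$.

Now apply to $\Omega$ a nonempty product of centered elements of $B$ and
factors $U_k(\hat s_j)$, $k\ge1$, in which neighboring factors come from
different algebras. Working from the right and using \eqref{eq:fock}, we may
replace every $U_k(\hat s_j)$ by $\ell_j^k$. The resulting vector is
orthogonal to $\Omega$, which proves freeness. These vectors and $\Omega$ span
a dense subspace of $\mathcal F$. We have thus constructed the GNS
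representation of $\tau$, which is faithful.
\end{proof}

\begin{proposition}[Creation parts of the limit]
\label{prop:limit}
There is a Toeplitz system $\Lambda$ on $\mathcal F$, with the given action of
$B$, such that $K$ consists of vacuum vectors and
$x_\kappa=\Lambda_\kappa+\Lambda_\bk^*$ for $\kappa\le d$.
\end{proposition}

\begin{proof}
For $h\in\C^J$, put $\ell(h)=\sum_jh_j\ell_j$ and
$s(h)=\sum_jh_js_j=\ell(h)+\ell(\bar h)^*$. Formulas \eqref{eq:cross} and
\eqref{eq:same} give vectors $h^{ab}_\kappa$ with
$x_\kappa=\sum_{a,b}p_as(h^{ab}_\kappa)p_b$. Set
$h^{ab}_\bk=\overline{h^{ba}_\kappa}$ and
\[
 \Lambda_\kappa=\sum_{a,b}p_a\,\ell(h^{ab}_\kappa)\,p_b
 \qquad(\kappa\in[2d]).
\]
Then $x_\kappa=\Lambda_\kappa+\Lambda_\bk^*$. By \eqref{eq:fock}, $K$ consists
of vacuum vectors, and
\[
 \Lambda_\kappa^*\,y\,\Lambda_\lambda
 =\sum_{a,b}\ip{h^{ab}_\kappa}{h^{ab}_\lambda}\,\tau(p_ay)\,p_b.
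\]
It remains to check that $(h^{ab}_\kappa)_{\kappa\le2d}$ has Gram matrix
$\gamma^{ab}$. For $a\le b$, equality of the real covariances shows that
$\gamma^{ab}$ is the Gram matrix in $L^2$ of the variables
$Z_{+,\kappa}$ and $\overline{Z_{-,\kappa}}$. Consider the complex-linear
isometry defined by
\[
 g_l\mapsto c^{ab}_l\quad(a<b),
 \qquad
 g_{+,l}\mapsto s^a_{+,l},\quad g_{-,l}\mapsto-\mathrm is^a_{-,l}\quad(a=b),
\]
with values in $L^2(\tau)$. It sends $Z_{+,\kappa}$ to $s(h^{ab}_\kappa)$ and
$\overline{Z_{-,\kappa}}$ to $s(h^{ba}_\kappa)^*=s(h^{ab}_\bk)$. Since
$h\mapsto s(h)$ is also isometric, the claim holds for $a\le b$. The case
$a>b$ follows from $h^{ab}_\kappa=\overline{h^{ba}_\bk}$ and
$\xi^\kappa_{ij}=\overline{\xi^\bk_{ji}}$.
\end{proof}

\section{Strong convergence for truncated pair atoms}
\label{sec:truncated}

Call a pair $\{i,j\}$ \emph{large} if its atom has length greater than
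$n^{3/8}$, and \emph{small} otherwise. For $\kappa\in[2d]$, put
\[
 \zeta^\kappa_{ij}=\xi^\kappa_{ij}\one_{\{i,j\}\text{ small}}
   -\E\bigl[\xi^\kappa_{ij}\one_{\{i,j\}\text{ small}}\bigr]\quad(i\ne j),
 \qquad \zeta^\kappa_{ii}=0,
 \qquad Y_{\kappa,n}=n^{-1/2}(\zeta^\kappa_{ij})_{i,j\le n},
\]
and let $Y_n=(Y_{\kappa,n})_{\kappa\le d}$. Then
$\abs{\zeta^\kappa_{ij}}\le2n^{3/8}$,
$\E\abs{\zeta^\kappa_{ij}}^2\le\sigma^2$, and $Y_{\bk,n}=Y_{\kappa,n}^*$.
Since there are finitely many laws, dominated convergence gives
\begin{equation}
 \max_{i\ne j}\,\Bigl|\E\bigl[\,\overline{\zeta^\kappa_{ij}}\,
   \zeta^\lambda_{ij}\bigr]
   -\gamma^{\theta(i)\theta(j)}_{\kappa\lambda}\Bigr|\to0.
 \label{eq:covariance}
\end{equation}

\subsection{Creation operators in low degree}

Let $\cS_n$ be the $L^2$ space of functions of $(V_{ij})_{i<j\le n}$. By
independence it is a tensor product with one factor for each pair. Let
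$\sE_{ij}=\sE_{ji}$ integrate out the atom of $\{i,j\}$, and put
$\sF_{ij}=1-\sE_{ij}$. On the diagonal, set $\sE_{ii}=1$ and $\sF_{ii}=0$.
These are commuting orthogonal projections. A function $f$ has \emph{degree at
most $k$} if it lies in the spectral subspace of $\sum_{i<j}\sF_{ij}$ for
$[0,k]$. In that case
\begin{equation}
 \sum_{i,j}\norm{\sF_{ij}f}_2^2\le2k\norm f_2^2.
 \label{eq:degree}
\end{equation}
An operator acting on a single factor commutes with the projections of all
other factors, so it raises the degree by at most one.

Let $\cH_n$ be the space of $n\times n$ matrices with entries in $\cS_n$, with
inner product $\E\tr_n(u^*v)$. The degree of a matrix or column vector is the
largest degree of its entries. An $n\times n$ matrix $T$ of operators on
$\cS_n$ acts on $\cH_n$ column by column. Define
\[
 \norm T_{(k)}=\sup\bigl\{\abs{\ip u{Tv}}:
   \norm u_2,\norm v_2\le1,\ \deg u,\deg v\le k\bigr\}.
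\]
The supremum is the same whether $u,v$ range over $\cH_n$ or over column
vectors in $(\cS_n)^n$.

We regard $\zeta^\kappa_{ij}$ as a multiplication operator, and define the
creation operators
\[
 \sC^\kappa_{ij}=\zeta^\kappa_{ij}\sE_{ij},
 \qquad
 L_{\kappa,n}=n^{-1/2}(\sC^\kappa_{ij})_{i,j\le n}.
\]
On its own factor, $\sC^\kappa_{ij}$ is the rank-one operator
$f\mapsto(\E f)\zeta^\kappa_{ij}$. Since $\zeta^\kappa_{ij}$ is centered,
\begin{equation}
 \norm{\sC^\kappa_{ij}}\le\sigma,
 \qquad
 \sC^\kappa_{ij}=\sF_{ij}\sC^\kappa_{ij},
 \qquad
 \norm{(\sC^\kappa_{ij})^*f}_2\le\sigma\norm{\sF_{ij}f}_2.
 \label{eq:creation}
\end{equation}

\begin{lemma}[Approximate Toeplitz relations]
\label{lem:estimates}
Let $A\in M_n$ be deterministic, and let $\eta^{(n)}_{\kappa\lambda}(A)$ be
the diagonal matrix whose $i$th entry is
$n^{-1}\sum_jA_{jj}\E[\,\overline{\zeta^\kappa_{ji}}\,\zeta^\lambda_{ji}]$.
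For every $k\ge0$ and every $f\in\cS_n$ of degree at most $k$,
\begin{align}
 \norm{Y_{\kappa,n}-L_{\kappa,n}-L_{\bk,n}^*}_{(k)}
 &\le4kn^{-1/8},
 \label{eq:split}\\
 \norm{L_{\kappa,n}^*AL_{\lambda,n}-\eta^{(n)}_{\kappa\lambda}(A)}_{(k)}
 &\le\sigma^2\norm A\,(6kn^{-1}+2n^{-1/2}),
 \label{eq:relation}\\
 \norm{L_{\kappa,n}^*(fA)}_2
 &\le\sigma\norm A\sqrt{2k}\,n^{-1}\norm f_2.
 \label{eq:vacuum}
\end{align}
\end{lemma}

\begin{proof}
Let $u=(u_i)$ and $v=(v_i)$ be unit column vectors of degree at most $k$.
Centering gives $\sE_{ij}\zeta^\kappa_{ij}\sE_{ij}=0$, and therefore
\[
 \zeta^\kappa_{ij}
 =\sC^\kappa_{ij}+(\sC^\bk_{ji})^*+\sF_{ij}\zeta^\kappa_{ij}\sF_{ij}.
\]
The matrix coefficient in \eqref{eq:split} is thus at most
$2n^{-1/8}\sum_{i,j}\norm{\sF_{ij}u_i}_2\norm{\sF_{ij}v_j}_2$ in modulus. By
Cauchy--Schwarz and \eqref{eq:degree}, the sum is at most $2k$.

For \eqref{eq:relation}, reorder the two factors in each entry:
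\[
 (L_{\kappa,n}^*AL_{\lambda,n})_{ii'}
 =\frac1n\sum_{j,j'}A_{jj'}\Bigl(\sC^\lambda_{j'i'}(\sC^\kappa_{ji})^*
   +\bigl[(\sC^\kappa_{ji})^*,\sC^\lambda_{j'i'}\bigr]\Bigr).
\]
To bound the reordered products, fix $i,i'$ and estimate the sum over $j,j'$
using $\norm{A^{\mathsf T}}=\norm A$. Then apply Cauchy--Schwarz in $(i,i')$.
This gives
\begin{multline*}
 \frac1n\Bigl|\sum_{i,i'}\sum_{j,j'}A_{jj'}
   \ip{(\sC^\lambda_{j'i'})^*u_i}{(\sC^\kappa_{ji})^*v_{i'}}\Bigr|\\
 \le\frac{\norm A}n
  \Bigl(\sum_i\sum_{i',j'}\norm{(\sC^\lambda_{j'i'})^*u_i}_2^2\Bigr)^{1/2}
  \Bigl(\sum_{i'}\sum_{i,j}\norm{(\sC^\kappa_{ji})^*v_{i'}}_2^2\Bigr)^{1/2}
 \le\frac{2k\sigma^2\norm A}n,
\end{multline*}
by \eqref{eq:creation} and \eqref{eq:degree}. A commutator vanishes unless
both operators act on the same factor. This leaves two cases.

The terms with $(j',i')=(i,j)$ form an operator matrix whose $(i,j)$ entry has
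norm at most $2\sigma^2\abs{A_{ji}}/n$. Its norm is at most
\[
 \frac{2\sigma^2}n\Bigl(\sum_{i,j}\abs{A_{ji}}^2\Bigr)^{1/2}
 \le2\sigma^2\norm A\,n^{-1/2}.
\]

The terms with $(j',i')=(j,i)$ lie on the diagonal. With
$\gamma=\E[\,\overline{\zeta^\kappa_{ji}}\,\zeta^\lambda_{ji}]$, we have
$(\sC^\kappa_{ji})^*\sC^\lambda_{ji}=\gamma\sE_{ij}$, and hence
\[
 \bigl[(\sC^\kappa_{ji})^*,\sC^\lambda_{ji}\bigr]
 =\gamma-\sF_{ij}\bigl(\gamma+\sC^\lambda_{ji}(\sC^\kappa_{ji})^*\bigr)
   \sF_{ij}.
\]
The leading scalars produce $\eta^{(n)}_{\kappa\lambda}(A)$. The rest
contributes at most
\[
 \frac{2\sigma^2\norm A}n\sum_{i,j}\norm{\sF_{ij}u_i}_2\norm{\sF_{ij}v_i}_2
 \le\frac{4k\sigma^2\norm A}n.
\]
Adding the three bounds proves \eqref{eq:relation}.

Finally, $L_{\kappa,n}^*(fA)=(L_{\kappa,n}^*(fI))A$, and
\[
 \norm{L_{\kappa,n}^*(fI)}_2^2
 =n^{-2}\sum_{i,j}\norm{(\sC^\kappa_{ji})^*f}_2^2
 \le2k\sigma^2n^{-2}\norm f_2^2.
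\]
This proves \eqref{eq:vacuum}.
\end{proof}

\subsection{Passage to exact relations}

\begin{proposition}[Polynomials in low degree]
\label{prop:low-degree}
Let $Q$ be a scalar $*$-polynomial, and put $Q_n=Q(D_n,Y_n)$ and
$\delta_n=\tr_nQ_n-\tau(Q(z,x))$. If $N_n=O(\log^2n)$, then
\[
 \limsup_n\ \sup_v\norm{Q_nv}_2\le\norm{Q(z,x)},
 \qquad
 \lim_n\ \sup_f\norm{\delta_nf}_2=0,
\]
where $v\in\cH_n$ and $f\in\cS_n$ range over unit vectors of degree at most
$N_n$.
\end{proposition}

\begin{proof}
Call a sequence $(v_n)$, with $v_n\in\cH_n$, \emph{admissible} if
$\sup_n\norm{v_n}_2<\infty$ and $\deg v_n=O(\log^2n)$. Fix a free ultrafilter
$\omega$ on $\N$. Let $H$ be the Hilbert space obtained from the admissible
sequences by separation and completion for the form
$\lim_\omega\ip{u_n}{v_n}$. We write $[v_n]$ for the class of $(v_n)$.

By \eqref{eq:companions}, the sequence $R(D_n)$ induces an operator on $H$ of
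norm at most $\norm{R(z)}$. This defines a unital $*$-representation $\pi$ of
$B$.

If $\deg v_n=O(\log^2n)$, then \eqref{eq:relation} with $A=I$ gives
$\norm{L_{\kappa,n}v_n}_2\le(\sigma+o(1))\norm{v_n}_2$. The same bound holds
for $L_{\kappa,n}^*$, because $u_n=L_{\kappa,n}^*v_n$ has degree $O(\log^2n)$
and $\norm{u_n}_2^2=\ip{L_{\kappa,n}u_n}{v_n}$. So these two sequences
preserve admissibility and induce mutually adjoint bounded operators
$t_\kappa,t_\kappa^*$ on $H$. The vector
$(Y_{\kappa,n}-L_{\kappa,n}-L_{\bk,n}^*)v_n$ also has degree $O(\log^2n)$, so
its norm is $o(1)\norm{v_n}_2$ by \eqref{eq:split}. Thus $Y_{\kappa,n}$
preserves admissibility and induces $t_\kappa+t_\bk^*$.

From \eqref{eq:covariance} and \eqref{eq:companions} we obtain
\[
 \Bigl\|\eta^{(n)}_{\kappa\lambda}(R(D_n))
   -\sum_{a,b}\gamma^{ab}_{\kappa\lambda}\,\tau(p_aR(z))\,P_{b,n}\Bigr\|\to0;
\]
the missing term $j=i$ costs only $O(1/n)$. Hence \eqref{eq:relation} gives
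\eqref{eq:toeplitz} for $y=R(z)$, and by continuity for all $y\in B$. So
$(\pi,t)$ is a Toeplitz system.

Let $w=Q(z,(T_\kappa+T_\bk^*)_{\kappa\le d})\in\cW$. The sequence $Q_n$
induces $w(t)$, while $w(\Lambda)=Q(z,x)$ by Proposition~\ref{prop:limit}.
Since $B$ acts faithfully on $K$, Lemma~\ref{lem:toeplitz}(ii) yields
\begin{equation}
 \lim_\omega\norm{Q_nv_n}_2\le\norm{Q(z,x)}\,\lim_\omega\norm{v_n}_2
 \label{eq:ultra-norm}
\end{equation}
for every admissible $(v_n)$.

Next let $f_n,g_n\in\cS_n$ be such that $(f_nI)$ and $(g_nI)$ are admissible.
By \eqref{eq:vacuum} and density, $[f_nI]$ and $[g_nI]$ are vacuum vectors. By
\eqref{eq:companions} and density,
$\ip{[g_nI]}{\pi(y)[f_nI]}=\tau(y)\lim_\omega\E[\bar g_nf_n]$ for all
$y\in B$. Lemma~\ref{lem:toeplitz}(i), applied in $H$ and then in
$\mathcal F$, gives
\[
 \lim_\omega\E[\bar g_n(\tr_nQ_n)f_n]
 =\tau(\cE(w))\lim_\omega\E[\bar g_nf_n],
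 \qquad
 \tau(\cE(w))=\ip\Omega{w(\Lambda)\Omega}=\tau(Q(z,x)).
\]
Thus $\lim_\omega\E[\bar g_n\delta_nf_n]=0$. We may take $g_n=\delta_nf_n$,
since its degree is at most $\deg f_n+\deg Q$ and
$\norm{(\tr_nQ_n)f_n}_2\le\norm{Q_n(f_nI)}_2$ is bounded. Therefore
\begin{equation}
 \lim_\omega\norm{\delta_nf_n}_2=0.
 \label{eq:ultra-trace}
\end{equation}
Apply \eqref{eq:ultra-norm} and \eqref{eq:ultra-trace} to vectors attaining
the two suprema to within $1/n$. Since $\omega$ is arbitrary, the proposition
follows.
\end{proof}

\subsection{Almost-sure bounds}

\begin{proposition}[The truncated model]
\label{prop:truncated}
For any coupling of the sizes, almost surely $Y_n$ satisfies \eqref{eq:scalar}
for all scalar $*$-polynomials with coefficients in
$\mathbb Q+\mathrm i\mathbb Q$.
\end{proposition}

\begin{proof}
There are countably many such polynomials, so fix one. Passing to $Q^*Q$ for
the norm, and to real and imaginary parts for the trace, we may assume
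$Q=Q^*$. Put $\rho=\norm{Q(z,x)}$ and $k=\lceil\log^2n\rceil$, and fix
$\varepsilon>0$. Multiplication by $Q_n$ or by $\delta_n$ raises the degree by
at most $\deg Q$. Starting from the constants $I$ and $1$, apply
Proposition~\ref{prop:low-degree} $k$ times, with $N_n=k\deg Q$. For large $n$
this gives
\[
 \E\norm{Q_n}^{2k}\le n\E\tr_nQ_n^{2k}=n\norm{Q_n^kI}_2^2
 \le n(\rho+\varepsilon)^{2k},
 \qquad
 \E\abs{\delta_n}^{2k}\le\varepsilon^{2k}.
\]
By Markov's inequality,
\[
 \Prob\{\norm{Q_n}>\rho+2\varepsilon\}
 \le n\Bigl(\frac{\rho+\varepsilon}{\rho+2\varepsilon}\Bigr)^{2k},
 \qquad
 \Prob\{\abs{\delta_n}>2\varepsilon\}\le4^{-k}.
\]
Both bounds are summable in $n$, and the Borel--Cantelli lemma applies.
\end{proof}

\section{Removal of the truncation}
\label{sec:removal}

Let $\Delta_n=n^{-1/2}\max_{\kappa\le d}\max_{i,j\le n}\abs{\xi^\kappa_{ij}}$
be the largest modulus of an entry of $X_n$.

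\begin{proposition}[Reduction to the largest entry]
\label{prop:largest}
For any coupling of the sizes, there is an event of probability one on which
\eqref{eq:main} holds, for all $q$ and $Q$, along every subsequence on which
$\Delta_n\to0$.
\end{proposition}

\begin{proof}
By \eqref{eq:moments}, a pair is large with probability at most
$\sigma^4n^{-3/2}$. By independence, the probability that some index belongs
to five large pairs is at most
\[
 n\cdot n^5(\sigma^4n^{-3/2})^5=\sigma^{20}n^{-3/2}.
\]
This is summable. So almost surely, for all large $n$, every index belongs to
at most four large pairs.

Since the atoms are centered, for $i\ne j$ we have
\[
 \xi^\kappa_{ij}-\zeta^\kappa_{ij}
 =\xi^\kappa_{ij}\one_{\{i,j\}\text{ large}}
  -\E\bigl[\xi^\kappa_{ij}\one_{\{i,j\}\text{ large}}\bigr].
\]
After division by $\sqrt n$, the first terms form a matrix with at most four
nonzero entries in each row and column. Its norm is at most $4\Delta_n$ by the
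Schur test. Each expectation has modulus at most $\sigma^4n^{-9/8}$, so the
second terms form a matrix of norm at most
$n\cdot n^{-1/2}\sigma^4n^{-9/8}$. The diagonal of $X_{\kappa,n}$ has norm at
most $\Delta_n$. Hence almost surely, for all large $n$,
\[
 \max_\kappa\norm{X_{\kappa,n}-Y_{\kappa,n}}\le5\Delta_n+\sigma^4n^{-5/8}.
\]
Now apply Proposition~\ref{prop:truncated} and Lemma~\ref{lem:amplification}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\varepsilon>0$ and put
\[
 \phi_n=n\sum_{a,b}\mu^{ab}\{\abs v>\varepsilon\sqrt n\}
        +\sum_a\nu^a\{\abs v>\varepsilon\sqrt n\}.
\]
The assumptions \eqref{eq:moments} give $\sum_n\phi_n<\infty$ by Tonelli's
theorem, and $n\phi_n\to0$ by dominated convergence.

In the nested model, let $m_j=\max(\abs{W_j},\max_{i<j}\abs{V_{ij}})$. Then
$\Prob\{m_j>\varepsilon\sqrt j\}\le\phi_j$, so $m_j=o(\sqrt j)$ almost surely.
It follows that $\Delta_n\le n^{-1/2}\max_{j\le n}m_j\to0$ almost surely, and
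Proposition~\ref{prop:largest} proves (i).

For an arbitrary coupling, $\Prob\{\Delta_n>\varepsilon\}\le n\phi_n\to0$.
Every subsequence therefore has a further subsequence along which
$\Delta_n\to0$ almost surely. By Proposition~\ref{prop:largest},
\eqref{eq:main} holds almost surely along it. This proves (ii).
\end{proof}

\section{Consequences and scope}
\label{sec:scope}

The coupling of the sizes enters the proof only through $\Delta_n$. This gives
the following complement to Theorem~\ref{thm:main}.

\begin{corollary}[Arbitrary couplings]
If the laws $\mu^{ab}$ have finite sixth moments and the laws $\nu^a$ have
finite fourth moments, then the conclusion of
Theorem~\ref{thm:main}\textup{(i)} holds for every coupling.
\end{corollary}

\begin{proof}
These assumptions give $\sum_nn\phi_n<\infty$, so $\Delta_n\to0$ almost
surely. Apply Proposition~\ref{prop:largest}.
\end{proof}

The matrices $X_n$ do not depend on the factorizations chosen in
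\eqref{eq:cross} and \eqref{eq:same}. By Theorem~\ref{thm:main}, neither do
the moments and polynomial norms of $(z,x)$. The theorem also contains strong
convergence of GUE and GOE matrices with deterministic companions, and the
Bai--Yin norm limit for real Wigner matrices. Results of this kind are inputs
in \cite{XZ26} and special cases here. The profile and spectral corollaries of
\cite{XZ26} follow from Theorem~\ref{thm:main} exactly as in that paper.

Our argument is qualitative, because Proposition~\ref{prop:low-degree} passes
through an ultrafilter. It does not recover the rates obtained in \cite{XZ26}
for the intermediate comparison of bounded and Gaussian pencils. As in that
paper, the numbers of types and colors and the matrix level $q$ stay fixed as
$n\to\infty$.

\section*{Declarations}

\paragraph{AI disclosure.}
This paper, including its proofs, was written by an AI system.

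\end{document}
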